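\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Replay}{\mathtt{Replay}}
\newcommand{\Short}{\mathtt{Shortlist}}
\newcommand{\Rank}{\mathtt{Rank}}
\allowdisplaybreaks

\title{The Batch-Regret Tradeoff for General Contextual Bandits\\ via Black-Box Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batch learning in contextual bandits with i.i.d.\ contexts, $K$ arms and horizon $T$, with no structural assumption on the rewards. Take any sequential algorithm whose regret is at most $R$ even when an adversary may withhold some arms of each context. Every regret bound proved for adaptively chosen action sets is of this kind. We convert the algorithm, as a black box, into a \emph{context-blind} algorithm with $O(\log T\cdot\log(KT))$ batches and regret $O(R+\log(KT))$. The number of batches does not depend on the reward model, and the conversion does not need to know $R$.

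We also determine the worst-case tradeoff. Suppose the sequential regret after $n$ steps is at most $R(n/T)^{\alpha}$, where $0\le\alpha\le 1/2$. For every $P$ between $\mathrm{polylog}(KT)$ and a small power of $T/R$, the number of batches necessary and sufficient to guarantee regret $PR$ is
\[
\Theta\Big(\log_P(KT/R)\cdot\min\big\{\log_P(T/R),\,1/\alpha\big\}\Big),
\]
in both the context-blind and the context-aware setting.

Our main tool is an exact replay procedure that trains a sequential algorithm on logged data. It rejects no sample and uses no importance weights.
\end{abstract}

\section{Introduction}

A contextual bandit algorithm usually revises its policy after every observation. This is impossible when outcomes are slow to arrive, as in clinical trials, or when deploying a policy is expensive, as in large recommendation systems. The horizon is then cut into a few \emph{batches}, and the learner receives feedback only between them. The basic question is how much regret this restriction costs.

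For linear rewards and i.i.d.\ contexts the answer is known. \citet{ruan} showed that $O(\log\log T)$ batches suffice for near-minimax regret, and \citet{zjz} found the optimal regret, up to logarithmic factors, for every number of batches. We work in the two settings that the latter paper distinguishes.

\begin{definition}[Batch complexity]\label{def:batch}
A learner has \emph{batch complexity} $M$ if it splits the $T$ steps into at most $M$ consecutive batches and follows one policy, that is, one map from contexts to distributions over arms, in each batch. It chooses the length of a batch from the data of earlier batches. In the \emph{context-blind} setting it chooses the policy from the same data. In the \emph{context-aware} setting the policy may also depend on the contexts of the current batch.
\end{definition}

The existing batch algorithms are tied to their models. They rely on information matrices, confidence sets or regression guarantees, and a new model calls for a new exploration scheme. One step of \citet{zjz}, however, suggests a general principle. They learn an exploration policy by running a sequential algorithm, reward-free LinUCB, on stored contexts, and they deploy a mixture of its snapshots. This leads to the following question.

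\begin{quote}\it
Can an arbitrary sequential algorithm be run between the batches, so that its regret bound is inherited by a learner with few batches?
\end{quote}

Reward-free LinUCB is easy to simulate because it never asks for a reward. A general algorithm needs the feedback of the arm it picks, while the log holds the feedback of only one of the $K$ arms of each context. We overcome this by hiding arms from the algorithm until it picks the logged one. The quantity that we inherit is therefore the following.

\begin{definition}[Regret under removals]\label{def:removal}
In a \emph{run with removals}, an i.i.d.\ context set $X_t$ is drawn at each step, an adversary who knows the past selects a nonempty $S_t\subseteq X_t$, and the sequential algorithm $\cA$ plays an arm of $S_t$. We write $\Reg_{\cA}(n)$ for the largest expected regret of $\cA$ in $n$ steps of such a run, measured against the best arm of each $S_t$.
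\end{definition}

Section~\ref{sec:pre} gives the formal version. This adversary is weaker than the customary one, who chooses the whole action set adaptively. Hence any regret bound for adaptive action sets is a bound on $\Reg_{\cA}$.

\subsection{Our Contributions and Technical Ingredients}

\subsubsection{Batching with a Constant-Factor Loss}

Our first theorem answers the question. Mean rewards lie in $[0,1]$, and $\log$ has base $2$.

\begin{theorem}\label{thm:main}
Let $K,T\ge 2$ and $\lambda=\max\{6,\lceil\log(KT)\rceil\}$. Given any sequential algorithm $\cA$, Algorithm~\ref{alg:double} is context-blind and uses at most $8\lambda\lceil\log T\rceil$ batches, whose lengths are fixed in advance. In every environment its regret satisfies
\[
R_T\le 168\,\Reg_{\cA}(T)+24\lambda .
\]
\end{theorem}

No function class appears in the statement. The reduction does not even read the feedback, which it only passes on to $\cA$. It runs in time polynomial in $K$ and $T$, given the ability to sample the next action of $\cA$ after a given history.

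The inequality holds for each environment separately, so the batch learner adapts to whatever $\Reg_{\cA}$ adapts to. For example, the optimistic algorithm of \citet{rvr} yields regret $\tilde O(\sqrt{d_E T\log|\mathcal F|}+d_E)$ for a class $\mathcal F$ of eluder dimension $d_E$. The linear bandit algorithm of \citet{zhao} yields $\tilde O(\sigma d\sqrt T+d)$ for bounded noise of unknown variance $\sigma^2$. Both use the same batch schedule.

The theorem also gives a black-box treatment of delays. Suppose feedback is delayed by at most $\tau$ steps. After each batch we can play arbitrarily for $\tau$ steps and discard those steps. The regret is then $O(\Reg_{\cA}(T)+(\tau+1)\log T\log(KT))$, which is additive in the delay.

\subsubsection{The Optimal Worst-Case Batch-Regret Tradeoff}

Fewer batches suffice if we accept a larger loss, or if the sequential regret grows like a power of time. We say that $\cA$ has \emph{rate $(R,\alpha)$} on a family of environments if, in each of them,
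\begin{equation}\label{eq:rate}
\Reg_{\cA}(n)\le R\,(n/T)^{\alpha}\qquad\text{for all }1\le n\le T .
\end{equation}
The case $\alpha=0$ only says that $\Reg_{\cA}(T)\le R$. The case $\alpha=1/2$ covers $\sqrt n$-type bounds. We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:tradeoff}
Let $1\le R<T$ and $\alpha\in[0,1]$, and let $\rho\ge2$ be an integer. If $\cA$ has rate $(R,\alpha)$, then Algorithm~\ref{alg:shrink} is context-blind, has a fixed schedule of
\[
M\le 1+2\big\lceil\log_\rho(KT/R)\big\rceil\cdot\min\Big\{\big\lceil\log_\rho(T/R)\big\rceil,\ 5/\alpha\Big\}
\]
batches, and has regret $R_T\le 6M^2\rho^3R$.
\end{theorem}

Both factors in the bound on $M$ are necessary, even with two arms.

\begin{theorem}\label{thm:lb}
There is a universal constant $c>0$ with the following property. Let $K,T\ge2$, $R\ge1$, $\alpha\in[0,1/2]$ and $\log(KT)\le P\le (T/R)^{1/100}$. There is a finite family of environments with at most $K$ arms on which some sequential algorithm has rate $(R,\alpha)$, while every context-aware learner with batch complexity
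\[
M< c\,\log_P(KT/R)\cdot\min\{\log_P(T/R),\,1/\alpha\}
\]
has regret $R_T>PR$ on some member of the family.
\end{theorem}

Let $M^*(P)$ be the least $M$ such that every family admitting rate $(R,\alpha)$ also admits an $M$-batch learner with worst-case regret at most $PR$.

\begin{corollary}\label{cor:tradeoff}
Let $K,T\ge2$, $R\ge 1$, $\alpha\in[0,1/2]$ and $\log^{12}(KT)\le P\le(T/R)^{1/100}$. In both settings of Definition~\ref{def:batch},
\[
M^*(P)=\Theta\Big(\log_P(KT/R)\cdot\min\{\log_P(T/R),\,1/\alpha\}\Big),
\]
where the implied constants are universal.
\end{corollary}

Within this range, the worst-case regret with $M$ batches is therefore
\[
R\cdot\Big(\frac{KT}{R}\Big)^{\Theta(1/M)}\quad\text{for }\alpha=\tfrac12,
\qquad
R\cdot 2^{\Theta\left(\sqrt{\log(T/R)\log(KT/R)/M}\right)}\quad\text{for }\alpha=0 .
\]
In particular, let $K\le\mathrm{poly}(T)$. Then $\Theta(\log T/\log\log T)$ batches are necessary and sufficient to preserve $\sqrt T$ regret up to logarithmic factors in every model. So the $\log\log T$ law of linear bandits does not hold in general. Moreover, the number of batches in Theorem~\ref{thm:main} is optimal up to a factor $O((\log\log T)^2)$.

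These are worst-case statements over all models, and a particular model can be easier. For linear rewards the algorithm of \citet{zjz} needs fewer batches than ours. Also, our benchmark $\Reg_{\cA}$ can exceed the best regret attainable without removals. Proposition~\ref{prop:needed} shows that this cannot be repaired in general: against the latter benchmark, polynomially many batches may be necessary.

\subsubsection{Replay without Rejection}

Both algorithms rest on one procedure. We ask $\cA$ to pick from a list of arms, delete the chosen entry, and ask again. This produces a ranking of the list. A uniformly random entry has a uniformly random rank, \emph{whatever the ranking is}. Thus every logged arm can be presented as a legitimate choice of $\cA$ from the arms still present at its rank. The whole log becomes a single run with removals, and the regret bound of $\cA$ certifies its rankings on fresh contexts (Lemma~\ref{lem:replay}).

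\subsection{Related Works}

\subsubsection{Bandit Learning with Limited Adaptivity}

The batch-regret tradeoff for multi-armed bandits is due to \citet{perchet} and \citet{gao}. \citet{han} showed that $\sqrt T$ regret under arbitrary contexts requires polynomially many batches even for linear rewards, which is why we take the contexts to be i.i.d. The linear case with i.i.d.\ contexts was developed by \citet{ruan}, \citet{zanette}, \citet{zjz} and \citet{hanna}; see \citet{yu} for recent work on rare parameter updates. There are separate algorithms for generalized linear models \citep{sawarni} and for kernel bandits \citep{ls,ma}.

For general classes, \citet{agarwal} use $O(\log T)$ epochs and \citet{sx} use $O(\log\log T)$ epochs. Their regret scales with $\sqrt{KT}$ and with the square root of the logarithm of the class size. \citet{qin} extend the regression approach to large action spaces. \citet{pacchiano} plan a static experiment using the eluder dimension, and they exhibit a class for which static planning is much worse than adaptive learning. Each of these works attains a specific bound. None takes an arbitrary sequential algorithm as its input.

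\subsubsection{Black-Box Reductions and Changing Action Sets}

The closest reductions that we know are those of \citet{joulani} for delayed feedback. One runs independent copies of $\cA$. With $M$ equal batches it turns regret $\sqrt T$ into $T/\sqrt M$. The other buffers feedback arm by arm, applies to problems without contexts, and pays an additive term proportional to the delay. Neither requires robustness to removals. The passage from few batches to tolerance of delays was developed by \citet{yang}. \citet{li} replay logged data to an arbitrary algorithm by rejection sampling, which retains a $1/K$ fraction of a uniformly collected log.

Regret bounds for adaptive action sets are standard \citep{aps,rvr}; \citet{jin} studies the linear case with finitely many arms. Orderings of the arms are the usual benchmark for sleeping bandits \citep{kleinberg}.

We borrow four further ideas. Deploying a mixture of the snapshots of a simulated algorithm comes from \citet{ruan}, \citet{zanette} and \citet{zjz}. The counting argument in Theorem~\ref{thm:main} is the iterative reweighting of \citet{clarkson}. The shrinking lists in Theorem~\ref{thm:tradeoff} follow median elimination \citep{evendar}. The lower bound is a form of pointer chasing \citep{ps}.

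\subsection{Organization}

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:tec} explains the ideas. Section~\ref{sec:alg} proves Theorems~\ref{thm:main} and~\ref{thm:tradeoff} from the replay lemma, which is proved in Section~\ref{sec:replay}. Section~\ref{sec:lb} proves Theorem~\ref{thm:lb} and Corollary~\ref{cor:tradeoff}. Section~\ref{sec:ext} considers a stronger and a weaker assumption on $\cA$, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Contextual Bandits with Stochastic Context Sets.}
Let $\mathcal Z$ be a universe of arms. As with feature vectors in linear bandits, an arm carries all relevant side information. An \emph{environment} consists of a distribution $D$ over nonempty subsets of $\mathcal Z$ of size at most $K$, a mean reward function $f:\mathcal Z\to[0,1]$, and a feedback distribution $\nu(\cdot\mid x)$ for each arm $x$. At step $t$ the learner sees an independent context set $X_t\sim D$ and plays $x_t\in X_t$, which generates feedback $y_t\sim\nu(\cdot\mid x_t)$. Usually $y_t$ is $f(x_t)$ plus noise, but we do not need this. The regret is
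\[
R_T=\E\sum_{t=1}^T\Big(\max_{x\in X_t}f(x)-f(x_t)\Big).
\]
All spaces are standard Borel and all maps are measurable.

\paragraph{Runs with Removals.}
A sequential algorithm $\cA$ maps a history $(X_s,S_s,x_s,y_s)_{s<t}$ to a \emph{choice rule} $\pi_t$, which assigns a distribution $\pi_t(\cdot\mid X,S)$ on $S$ to every pair $\emptyset\ne S\subseteq X$. We call $\pi_t$ the \emph{snapshot} of $\cA$ at time $t$. A process $(X_t,S_t,x_t,y_t)$ adapted to a filtration $(\cG_t)$ is a run of $\cA$ with removals if, for every $t$:
\begin{enumerate}
\item $X_t\sim D$ is independent of $\cG_{t-1}$, and $\emptyset\neq S_t\subseteq X_t$;
\item given $(\cG_{t-1},X_t,S_t)$, the arm $x_t$ has law $\pi_t(\cdot\mid X_t,S_t)$;
\item given $(\cG_{t-1},X_t,S_t,x_t)$, the feedback $y_t$ has law $\nu(\cdot\mid x_t)$.
\end{enumerate}
For a fixed environment, $\Reg_{\cA}(n)$ is the supremum of $\E\sum_{t\le n}(\max_{x\in S_t}f(x)-f(x_t))$ over such runs.

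\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. Given a context $X$, the \emph{gap} of $x\in X$ is $g(x)=\max_{x'\in X}f(x')-f(x)$. A \emph{list} is a finite sequence of arms of $X$. Its \emph{entries} are distinct objects, although several of them may carry the same arm. For a list $\cL$, we write $g(\cL)$ for the average gap of its entries.

\section{Technical Overviews}\label{sec:tec}

\subsection{Upper Bounds}

\paragraph{What a Ranking Certifies.}
Suppose that $\cA$ ranks a list and that we keep a short prefix $H$ of the ranking. Let $x^*$ be the best arm of the context. If some copy of $x^*$ lies outside $H$, then $\cA$ chose every entry of $H$ while $x^*$ was available, so the gaps in $H$ are charged to the regret of $\cA$. Otherwise $H$ contains all copies of $x^*$, and the share of $x^*$ in $H$ is much larger than in the original list. We cannot tell which case holds, and the answer varies with the context. However, the share of $x^*$ cannot keep growing for long.

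\paragraph{Padding with a Baseline.}
In the second case, the arms ranked after $x^*$ could be very bad. To control them, we double the length of the list by adding copies of a baseline arm $b$, learned in the previous phase. The baseline is then available throughout the prefix. In both cases $H$ is as good as $b$, up to the regret of $\cA$.

\paragraph{Two Update Rules.}
Algorithm~\ref{alg:double} appends $H$ to the list. The list grows slowly, and the second case doubles the number of copies of $x^*$. The second case can therefore occur in only a quarter of the batches of a phase, which leads to the constant-factor loss. Algorithm~\ref{alg:shrink} replaces the list by $H$. The errors now add up along the phase, but the list shrinks to a single arm in few batches.

\subsection{Lower Bounds}

We hide a rewarding arm behind a chain of pointers over an alphabet of size $B=\mathrm{poly}(P)$. The chain first locates a rare context and then an arm within it, so its length is about $\log_B(KT/R)$. Playing any arm consistent with the known pointers reveals the next pointer. Hence an adversary cannot block progress without also removing the rewarding arm. A sequential learner pays once per pointer. A batch learner must either spend one batch per pointer or make about $B$ guesses.

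The first pointer is released by another rare context, so the chain cannot be started early. It must also be finished before the rewarding arm has been missed too often. Chains of different rarity thus occupy disjoint time windows, and their batch requirements add up. The rate condition~\eqref{eq:rate} leaves room for about $\min\{\log_B(T/R),1/\alpha\}$ windows.

\section{Context-blind Batch Learning: Algorithms and Regret Analysis}\label{sec:alg}

Every batch in our algorithms is specified by a \emph{generator}. This is a randomized map, fixed when the batch starts, that sends a context $X$ to a baseline arm $b\in X$ and a list $\cL$ of a prescribed length $N$. The \emph{padded list} $\cL^+$ consists of $\cL$ followed by $N$ copies of $b$. At each step of the batch, the learner applies the generator to $X_t$ with fresh randomness and plays a uniformly random entry of the padded list. This is a context-blind policy.

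After each complete batch the learner calls $\Replay$, which feeds the batch to $\cA$. A single copy of $\cA$ is used for the whole horizon. The call produces a randomized procedure $\Short(X,b,\cL,m)$ that selects $m$ entries of $\cL^+$. We describe both procedures in Section~\ref{sec:replay}. Here we need only their guarantee.

\begin{lemma}[Replay lemma]\label{lem:replay}
Suppose that the batch lengths and list lengths are deterministic. In every environment there are numbers $z\ge0$, one for each complete batch, with the following properties.
\begin{enumerate}
\item[(a)] The sum of $z$ over the batches completed by time $t$ is at most $\Reg_{\cA}(t)$.
\item[(b)] Consider a complete batch of $n$ steps with list length $N$, and let $1\le m<N$. Draw $X\sim D$ independently of the data, draw $(b,\cL)$ from the generator of this batch, and let $H=\Short(X,b,\cL,m)$. There is a random variable $\xi\ge0$ with
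\[
\E\,\xi\le\frac{2N}{m}\cdot\frac zn
\]
such that $g(H)\le g(x)+\xi$ for every arm $x$ that has an entry of $\cL^+$ outside $H$. In particular, $g(H)\le g(b)+\xi$.
\end{enumerate}
\end{lemma}

In the pseudocode, baselines and lists are randomized functions of the context. To act on a context $X$, the learner evaluates all assignments made so far on $X$, once each and in order. Both algorithms stop at step $T$.

\begin{algorithm}[t]
\caption{\texttt{Batch Learning with Growing Lists}}\label{alg:double}
\begin{algorithmic}[1]
\STATE Let $W=8\lambda$ and $N_1=2^\lambda$. For $r\in[W]$ let $m_r=\lceil N_r/16\rceil$ and $N_{r+1}=N_r+m_r$.
\STATE $b_1(X)\leftarrow$ a uniformly random arm of $X$.
\FOR{phase $k=1,2,\dots$}
\STATE $\cL_{k,1}(X)\leftarrow$ the arms of $X$, once each, filled to length $N_1$ with copies of $b_k(X)$.
\FOR{$r=1,\dots,W$}
\STATE Run a batch of $n_k=2^{k-1}$ steps with generator $(b_k,\cL_{k,r})$, and call $\Replay$.
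\STATE $H_{k,r}(X)\leftarrow\Short(X,b_k,\cL_{k,r},m_r)$.
\STATE $\cL_{k,r+1}(X)\leftarrow\cL_{k,r}(X)$ followed by $H_{k,r}(X)$.
\ENDFOR
\STATE $b_{k+1}(X)\leftarrow$ a uniformly random entry of $H_{k,r}(X)$, where $r$ is uniform on $[W]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, draw one test context $X\sim D$ independently of the run, and evaluate all assignments on it. From now on $b_k$, $\cL_{k,r}$ and $H_{k,r}$ refer to this evaluation. Let $z_{k,r}$ and $\xi_{k,r}$ be the quantities that Lemma~\ref{lem:replay} gives for batch $r$ of phase $k$. Sums involving $H_{k,r}$, $z_{k,r}$ or $\xi_{k,r}$ range over complete batches. Put
\[
e_k=\E\,g(b_k),\qquad Z_k=\sum_r z_{k,r}.
\]
A context of batch $(k,r)$ is independent of all earlier batches, just as the test context is. So the expected regret of each step of this batch equals
\begin{equation}\label{eq:step}
\tfrac12\,e_k+\tfrac12\,\E\,g(\cL_{k,r}).
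\end{equation}

\subsection{The Regret Analysis: Proof of Theorem~\ref{thm:main}}

The first $k$ phases last $W(2^k-1)\ge2^k$ steps. Hence there are at most $\lceil\log T\rceil$ phases, which gives the bound on the number of batches. Write $R=\Reg_{\cA}(T)$. By Lemma~\ref{lem:replay}(a), $\sum_kZ_k\le R$.

\subsubsection{The Gaps of the Shortlists}

Since $N_r\ge64$, we have
\begin{equation}\label{eq:m}
\frac{N_r}{16}\le m_r\le\frac{5N_r}{64}.
\end{equation}
As $(69/64)^8<2$, it follows that $N_{W+1}\le 2^\lambda(69/64)^{8\lambda}\le2^{2\lambda}$.

Fix a phase $k$ and a best arm $x^*$ of the test context. Call batch $r$ \emph{exhausting} if $H_{k,r}$ contains every entry of $\cL_{k,r}^+$ that carries $x^*$. The number of copies of $x^*$ in $\cL_{k,r}$ is at least one for $r=1$. It never decreases, and it at least doubles in an exhausting batch. Therefore at most $2\lambda=W/4$ batches of the phase are exhausting.

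By Lemma~\ref{lem:replay}(b), an exhausting batch has $g(H_{k,r})\le g(b_k)+\xi_{k,r}$. Any other batch has $g(H_{k,r})\le g(x^*)+\xi_{k,r}=\xi_{k,r}$. Thus, almost surely,
\[
\sum_r g(H_{k,r})\le\frac W4\,g(b_k)+\sum_r\xi_{k,r}.
\]
By \eqref{eq:m}, $\E\,\xi_{k,r}\le32z_{k,r}/n_k$. Define $E_k=n_k\sum_r\E\,g(H_{k,r})$ and $F_k=Wn_ke_k$. Taking expectations gives
\[
E_k\le\tfrac14F_k+32Z_k .
\]
We have $F_1\le W$. If phase $k+1$ is reached, then $F_{k+1}=2E_k$, by the definition of $b_{k+1}$ and because $n_{k+1}=2n_k$. Hence $\sum_kF_k\le W+2\sum_kE_k$. Summing the last display over $k$ and rearranging, we obtain
\begin{equation}\label{eq:EF}
\sum_kE_k\le\frac W2+64R,\qquad\sum_kF_k\le2W+128R .
\end{equation}

\subsubsection{Putting the Bounds Together}

At most $K$ entries of $\cL_{k,1}$ differ from $b_k$, and $K/N_1\le1/T$. The list $\cL_{k,r}$ is the concatenation of $\cL_{k,1},H_{k,1},\dots,H_{k,r-1}$. Therefore
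\[
g(\cL_{k,r})\le g(b_k)+\frac1T+\sum_{s<r}\frac{m_s}{N_r}\,g(H_{k,s}).
\]
By \eqref{eq:m}, $\sum_{r>s}m_s/N_r\le\frac5{64}\sum_{i\ge1}(16/17)^i=\frac54$ for every $s$. We now sum \eqref{eq:step} over all steps and use \eqref{eq:EF}:
\[
R_T\le\sum_kF_k+\frac12+\frac58\sum_kE_k\le168R+3W=168R+24\lambda .
\]
This proves Theorem~\ref{thm:main}. \qed

\subsection{Using Fewer Batches: Proof of Theorem~\ref{thm:tradeoff}}

Under \eqref{eq:rate} with $\alpha>0$, the algorithm $\cA$ incurs little regret in the early phases. Algorithm~\ref{alg:shrink} exploits this by shrinking its lists faster in those phases.

\begin{algorithm}[t]
\caption{\texttt{Batch Learning with Shrinking Lists}}\label{alg:shrink}
\begin{algorithmic}[1]
\STATE Let $U=\lceil\log_\rho(T/R)\rceil$, $V=\lceil\log_\rho(KT/R)\rceil$ and $c(u)=1+\lfloor\alpha u/2\rfloor$.
\STATE $k\leftarrow1$;\ \ $u_1\leftarrow U$;\ \ $n_1\leftarrow\lceil R\rceil$;\ \ $b_1(X)\leftarrow$ a uniformly random arm of $X$.
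\WHILE{$u_k\ge1$}
\STATE $\rho_k\leftarrow\rho^{c(u_k)}$;\ \ $L_k\leftarrow\lceil V/c(u_k)\rceil$.
\STATE $\cL_{k,1}(X)\leftarrow$ the arms of $X$, once each, filled to length $\rho_k^{L_k}$ with copies of $b_k(X)$.
\FOR{$r=1,\dots,L_k$}
\STATE Run a batch of $n_k$ steps with generator $(b_k,\cL_{k,r})$, and call $\Replay$.
\STATE $\cL_{k,r+1}(X)\leftarrow\Short(X,b_k,\cL_{k,r},\rho_k^{L_k-r})$.
\ENDFOR
\STATE $b_{k+1}(X)\leftarrow$ the only entry of $\cL_{k,L_k+1}(X)$.
\STATE $n_{k+1}\leftarrow\rho_kn_k$;\ \ $u_{k+1}\leftarrow u_k-c(u_k)$;\ \ $k\leftarrow k+1$.
\ENDWHILE
\STATE Play $b_k(X_t)$ at all remaining steps.
\end{algorithmic}
\end{algorithm}

\paragraph{The Number of Batches.}
For $1\le u\le U$ we have $c(u)\le u\le V$. So the loop ends with $u_k=0$, and $L_k\le2V/c(u_k)$. Since $c$ is nondecreasing,
\[
\sum_k\frac1{c(u_k)}=\sum_k\frac{u_k-u_{k+1}}{c(u_k)^2}\le\sum_{u=1}^U\frac1{c(u)^2}\le\min\{U,5/\alpha\}.
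\]
For the bound $5/\alpha$, note that $c$ takes each value at most $2/\alpha+1\le3/\alpha$ times and that $3\pi^2/6<5$. This gives the stated bound on $M=1+\sum_kL_k$.

\paragraph{The Regret of $\cA$ in a Phase.}
We have $n_k=\lceil R\rceil\rho^{U-u_k}\le2T\rho^{1-u_k}$. The batch lengths are nondecreasing, so phase $k$ ends by time $Mn_k$. By Lemma~\ref{lem:replay}(a) and \eqref{eq:rate}, $Z_k\le R(2M\rho)^\alpha\rho^{-\alpha u_k}$. Since $\rho_k^2\le\rho^{2+\alpha u_k}$, we get
\begin{equation}\label{eq:Z}
\rho_k^2Z_k\le2M\rho^3R .
\end{equation}

\paragraph{The Gap of the Baseline.}
Let $x$ be a best arm of $\cL_{k,r}$. Either $x$ appears in $\cL_{k,r+1}$, or Lemma~\ref{lem:replay}(b) gives $g(\cL_{k,r+1})\le g(x)+\xi_{k,r}$. In both cases, the smallest gap in the list increases by at most $\xi_{k,r}$. It is zero in $\cL_{k,1}$, so $g(b_{k+1})\le\sum_r\xi_{k,r}$. Here $\E\,\xi_{k,r}\le2\rho_kz_{k,r}/n_k$. By \eqref{eq:Z},
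\begin{equation}\label{eq:base}
n_{k+1}e_{k+1}\le2\rho_k^2Z_k\le4M\rho^3R .
\end{equation}
The final bound also holds for the first phase, since $n_1e_1\le 2R$.

\paragraph{The Total Regret.}
Since $\rho_k^{L_k}\ge KT/R$, we have $g(\cL_{k,1})\le g(b_k)+R/T$. For $r\ge2$, Lemma~\ref{lem:replay}(b) gives $g(\cL_{k,r})\le g(b_k)+\xi_{k,r-1}$. The last batch has at most $T\le\lceil R\rceil\rho^U$ steps, and $\lceil R\rceil\rho^U$ is the final value of $n_k$. Summing \eqref{eq:step} over the other batches and adding the last one, we obtain from \eqref{eq:Z} and \eqref{eq:base} that
\[
R_T\le M\cdot4M\rho^3R+\frac R2+\sum_k\rho_kZ_k\le4M^2\rho^3R+\frac R2+M^2\rho^3R\le6M^2\rho^3R .
\]
This proves Theorem~\ref{thm:tradeoff}. \qed

\section{Learning the Exploration Policy by Replay}\label{sec:replay}

Algorithm~\ref{alg:replay} contains the procedures used above. In $\Replay$, the arm $x_t$ has already been played. The procedure constructs, after the fact, a set $S_t$ from which $\cA$ would have chosen it.

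\begin{algorithm}[t]
\caption{$\Rank$, $\Replay$ and $\Short$}\label{alg:replay}
\begin{algorithmic}[1]
\STATE \textbf{Procedure} $\Rank(\pi,X,\cL^+)$:
\FOR{$j=1,\dots,2N$}
\STATE Let $S^{(j)}$ be the set of arms carried by the unranked entries of $\cL^+$.
\STATE Draw $x^{(j)}\sim\pi(\cdot\mid X,S^{(j)})$, and give rank $j$ to the first unranked entry that carries $x^{(j)}$.
\ENDFOR
\STATE \textbf{Procedure} $\Replay$:
\FOR{each step $t$ of the batch, in increasing order}
\STATE Store the current snapshot $\pi_t$ of $\cA$.
\STATE Run $\Rank(\pi_t,X_t,\cL_t^+)$ with fresh randomness, where $\cL_t^+$ is the padded list used at step $t$.
\STATE Let $I_t$ be the rank of the entry played at step $t$, and set $S_t=S^{(I_t)}$.
\STATE Append $(X_t,S_t,x_t,y_t)$ to the history of $\cA$.
\ENDFOR
\STATE \textbf{Procedure} $\Short(X,b,\cL,m)$:
\STATE Draw a uniformly random step $t$ of the batch, and run $\Rank(\pi_t,X,\cL^+)$.
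\STATE Return the entries of ranks $1,\dots,m$.
\end{algorithmic}
\end{algorithm}

Every list in Algorithm~\ref{alg:double} has length at most $2^{2\lambda}=O(K^2T^2)$. That algorithm therefore draws $\mathrm{poly}(K,T)$ samples from the snapshots in total.

\subsection{Analysis: Proof of Lemma~\ref{lem:replay}}

\begin{lemma}\label{lem:exact}
The sequence $(X_t,S_t,x_t,y_t)$ produced by all calls to $\Replay$ is a run of $\cA$ with removals.
\end{lemma}

\begin{proof}
Let $\cG_t$ be generated by the contexts, padded lists, played entries, feedback and replay rankings of steps $1,\dots,t$. The ranking of step $t$ is computed at the end of its batch, but it uses no data from steps after $t$. Hence $X_t$ is independent of $\cG_{t-1}$. The snapshot $\pi_t$ and the generator used at step $t$ are $\cG_{t-1}$-measurable. Clearly $x_t\in S_t\subseteq X_t$.

Condition on $\cG_{t-1}$, $X_t$ and $\cL_t^+$. The played entry is uniform among the $2N$ entries, and it is independent of the ranking. For every ordering $\sigma$ of the entries and every $j\in[2N]$, exactly one entry has rank $j$ under $\sigma$. Therefore
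\[
\Pr[\text{the ranking is }\sigma,\ I_t=j]=\frac1{2N}\Pr[\text{the ranking is }\sigma].
\]
So $I_t$ is uniform on $[2N]$ and independent of the ranking.

Condition further on $I_t=j$ and on the first $j-1$ draws of $\Rank$. These determine $S_t=S^{(j)}$. The arm $x_t=x^{(j)}$ is the next draw, so its law is $\pi_t(\cdot\mid X_t,S_t)$. This law depends only on $(\cG_{t-1},X_t,S_t)$, and hence it is also the conditional law given these variables alone. Finally, the ranking of step $t$ does not use $y_t$. So $y_t$ has law $\nu(\cdot\mid x_t)$ given $(\cG_{t-1},X_t,S_t,x_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
For a complete batch, define
\[
z=\E\sum_{t\text{ in the batch}}\Big(\max_{x\in S_t}f(x)-f(x_t)\Big).
\]
Part (a) follows from Lemma~\ref{lem:exact}, since $\Reg_{\cA}$ is nondecreasing.

For an execution of $\Rank$, put $\delta_j=\max_{x\in S^{(j)}}f(x)-f(x^{(j)})\ge0$. For a choice rule $\pi$, let $\Phi(\pi)$ be the expectation of $\frac1{2N}\sum_{j\le2N}\delta_j$ when we draw $X\sim D$, draw $\cL^+$ from the generator of the batch, and rank it by $\pi$. The generator and $\pi$ are held fixed in this expectation. In the proof of Lemma~\ref{lem:exact} we saw that $I_t$ is uniform and independent of the ranking. So the regret of step $t$ of the replayed run has conditional expectation $\Phi(\pi_t)$ given $\cG_{t-1}$, and
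\[
z=\sum_{t\text{ in the batch}}\E\,\Phi(\pi_t).
\]

Now consider the ranking drawn by $\Short$ for the independent context $X$, and set $\xi=\frac1m\sum_{j\le m}\delta_j$. Given all the data and the step $t$ drawn by $\Short$, this ranking is generated exactly as in the definition of $\Phi(\pi_t)$. Since every $\delta_j$ is nonnegative,
\[
\E\,\xi\le\frac{2N}m\cdot\frac1n\sum_{t\text{ in the batch}}\E\,\Phi(\pi_t)=\frac{2N}m\cdot\frac zn .
\]

Suppose that the arm $x$ has an entry of rank greater than $m$. Then $x\in S^{(j)}$ for every $j\le m$, so $g(x^{(j)})\le g(x)+\delta_j$. Averaging over $j\le m$ gives $g(H)\le g(x)+\xi$. The baseline has at least $N>m$ entries, so this applies to $x=b$.
\end{proof}

\section{Regret Lower Bound for Context-aware Batch Learning}\label{sec:lb}

We prove Theorem~\ref{thm:lb} against a stronger learner. It knows $D$, sees all contexts in advance, and chooses the length and all the actions of a batch when the batch starts.

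\subsection{The Hard Family}

\paragraph{Parameters.}
The assumptions give $P\ge2$ and $T\ge P^{100}$, and hence $P\ge\log T\ge100$. Set
\begin{gather*}
B=10\lceil P^{10}\rceil,\qquad d=\lceil R\rceil,\qquad a=\lfloor\log_B(T/d)\rfloor-2,\qquad h=\lfloor\log_B(K-1)\rfloor,\\
J=\max\Big\{1,\Big\lfloor\tfrac14\min\{a,1/\alpha\}\Big\rfloor\Big\},\qquad \Delta=\frac{R}{dP^{5/2}\sqrt B}\le1 .
\end{gather*}
Let $u=\log_P(T/R)\ge100$. Since $B\le P^{11}$ and $d\le2R$, we have $a\ge(u-1)/11-3\ge u/20\ge5$. We also have
\begin{equation}\label{eq:par}
J\le a+h\le\log(KT)\le P,\qquad B\ge10J^2,\qquad\alpha(2J-1)\le\tfrac12 .
\end{equation}
For $j\in[J]$ put $a_j=a-2(J-j)\ge a/2$ and $\ell_j=a_j+h$. From $h\ge\log_BK-2$ and $a\ge5$ we get $a/2+h\ge a/10+\log_BK\ge\log_P(KT/R)/200$. Moreover, $J\ge\min\{u,1/\alpha\}/160$. Therefore
\begin{equation}\label{eq:len}
\sum_{j=1}^J\ell_j\ge c\,\log_P(KT/R)\cdot\min\{\log_P(T/R),1/\alpha\},\qquad c=\frac1{32000}.
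\end{equation}

\paragraph{Contexts.}
A context has a \emph{type} $(i,j)\in[d]\times[J]$ and an \emph{address} $w\in[B]^{a_j}$. Each type has probability $JB^{a+1}/T$, and the address is uniform given the type. Since $dB^{a+2}\le T$, these probabilities sum to at most $J^2/B\le1$. The remaining mass goes to a context with a single uninformative arm. A given address of a given type $(i,j)$ thus appears with probability
\[
p_j=\frac{JB}{\theta_j},\qquad\text{where }\theta_j=TB^{-2(J-j)}\text{ for }0\le j\le J .
\]
Each typed context has one \emph{safe} arm, and one \emph{risky} arm for each $v\in[B]^h$. This makes $B^h+1\le K$ arms. We identify a risky arm of a type with the concatenated string $wv\in[B]^{\ell_j}$.

\paragraph{Rewards and Feedback.}
An environment of the family is specified by one secret string $s\in[B]^{\ell_j}$ for each type $(i,j)$. Safe arms have mean reward $\Delta/2$. The risky arm $wv=s$, which we call the \emph{target}, has mean reward $\Delta$. All other risky arms have mean reward $0$. A \emph{target context} is one that contains the target. A \emph{key context} is one with address $(1,\dots,1)$. The feedback consists of the mean reward and the following message about the secret of the current type.
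\begin{itemize}
\item If the played arm is risky and its longest common prefix with $s$ has length $\kappa\ge1$, the message contains the first $\min\{\kappa+1,\ell_j\}$ digits of $s$.
\item In a key context, the message contains the first digit of $s$, whichever arm is played.
\end{itemize}
The message contains nothing else.

This can be realized with ordinary bandit feedback. Number the possible messages by distinct reals in $(0,\Delta/4)$, and add the number of the message, with an independent random sign, to the mean reward. The noise is then bounded and centered, and the noisy reward determines both the mean and the message.

\subsection{The Sequential Algorithm}

\begin{lemma}\label{lem:seq}
Some sequential algorithm has rate $(R,\alpha)$ on this family.
\end{lemma}

\begin{proof}
The algorithm treats the types separately. Fix a type $(i,j)$. Up to and including the first key context of this type, it plays the safe arm if that arm is available, and any arm otherwise. Such a step has regret at most $\Delta$, and it has no regret unless the context is a target context. Among the first $n$ steps, the expected number of target contexts in this stage is
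\[
\sum_{t\le n}p_j(1-p_j)^{t-1}\le\min\{1,np_j\}.
\]

After the key context, the algorithm knows a nonempty prefix of $s$. It plays an available risky arm that begins with the known prefix, if there is one. Otherwise it plays the safe arm if possible, and any arm if not. In the latter two cases the target is unavailable and the step has no regret. In the first case, either the algorithm plays the target or the known prefix gets longer. So this stage costs at most $(\ell_j-1)\Delta$. It is reached within $n$ steps with probability at most $\min\{1,np_j\}$.

We now use $\min\{1,np_j\}\le(np_1)^\alpha$, the identity $Tp_1=JB^{2J-1}$, and \eqref{eq:par}. They give
\[
\Reg_{\cA}(n)\le\Delta\,dJ(a+h)\big(JB^{2J-1}\big)^\alpha\Big(\frac nT\Big)^\alpha\le\Delta\,dP^{5/2}\sqrt B\,\Big(\frac nT\Big)^\alpha=R\Big(\frac nT\Big)^\alpha .\qedhere
\]
\end{proof}

\subsection{The Regret of a Batch Learner}

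Draw all secrets independently and uniformly. Fix $i\in[d]$, and consider only the $J$ types $(i,1),\dots,(i,J)$. Let $Q$ be the number of steps of these types at which the regret is at least $\Delta/2$, and let $q=B/10$.

\begin{lemma}\label{lem:batchlb}
If the learner uses fewer than $\sum_j\ell_j$ batches, then $\Pr[Q\ge q]\ge0.7$.
\end{lemma}

\begin{proof}
The \emph{progress} of a type during a batch is the length $m$ of the longest prefix of its secret contained in the messages of earlier batches. Type $(i,j)$ is \emph{unfinished} if $m<\ell_j$. A \emph{guess} is a play of a risky arm of an unfinished type. It is \emph{lucky} if the arm agrees with the secret in its first $m+1$ digits. A guess that is not lucky has regret at least $\Delta/2$.

\emph{Step 1: lucky guesses are unlikely.}
Consider a modified experiment with the same secrets, contexts and learner randomness. In it, a guess reports mean reward $0$, and its message is computed with $\min\{\kappa,m\}$ in place of $\kappa$. The value $\min\{\kappa,m\}$ depends only on the arm and on the digits already revealed. By induction over the batches, the unrevealed digits in this experiment remain uniform and independent of everything the learner has seen. So each guess is lucky with conditional probability at most $1/B$. One of the first $q$ guesses is lucky with probability at most $q/B=0.1$.

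The two experiments have the same actions up to and including the first lucky guess. If $Q<q$ in the real experiment, then fewer than $q$ guesses precede the first lucky one. Hence, in the real experiment,
\begin{equation}\label{eq:lucky}
\Pr[Q<q\text{ and some guess is lucky}]\le0.1 .
\end{equation}

\emph{Step 2: each type has its own time window.}
Extend the contexts to an infinite i.i.d.\ sequence. Let $\tau_j$ be the time of the first key context of type $(i,j)$, and let $\sigma_j$ be the time of its $q$-th target context. A union bound and Markov's inequality give
\[
\Pr[\tau_j\le\theta_{j-1}]\le p_j\theta_{j-1}=\frac JB\le\frac1{10J},\qquad
\Pr[\sigma_j>\theta_j]\le\frac q{p_j\theta_j}=\frac1{10J}.
\]
So with probability at least $0.8$,
\begin{equation}\label{eq:window}
\tau_j>\theta_{j-1}\quad\text{and}\quad\sigma_j\le\theta_j\le T\qquad\text{for all }j\in[J].
\end{equation}

\emph{Step 3: each window contains many batches.}
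Suppose that $Q<q$, that no guess is lucky, and that \eqref{eq:window} holds. Playing the target of an unfinished type would be a lucky guess. So every target context of an unfinished type contributes to $Q$. Since $Q<q$, type $(i,j)$ must be finished before the batch containing step $\sigma_j$ starts.

Without lucky guesses, the progress of this type stays at $0$ until the end of the batch containing step $\tau_j$, and it grows by at most one per batch. Thus at least $\ell_j$ batches end at times in $[\tau_j,\sigma_j)\subseteq(\theta_{j-1},\theta_j)$. These intervals are disjoint, so the learner uses at least $\sum_j\ell_j$ batches, a contradiction.

Therefore $Q<q$ implies that some guess is lucky or that \eqref{eq:window} fails. By \eqref{eq:lucky}, $\Pr[Q<q]\le0.1+0.2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Lemma~\ref{lem:seq} provides the sequential algorithm. By \eqref{eq:len}, Lemma~\ref{lem:batchlb} applies to every $i\in[d]$. The regret of the batch learner, averaged over the secrets, is therefore at least
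\[
d\cdot0.7\cdot\frac B{10}\cdot\frac\Delta2=0.035\,\frac{\sqrt B}{P^{5/2}}\,R\ge0.1\,P^{5/2}R>PR .
\]
Some environment of the family attains at least this average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
A context-blind learner is also context-aware, so Theorem~\ref{thm:lb} gives the lower bound in both settings. For the upper bound, let $\Lambda=\log(KT)\ge100$, and apply Theorem~\ref{thm:tradeoff} with $\rho=\lfloor P^{1/6}\rfloor$. Then $\log\rho=\Theta(\log P)$, so $M$ has the claimed order. Also $M\le3\Lambda^2$. Since $\sqrt P\ge\Lambda^6$, we get $6M^2\rho^3\le54\Lambda^4\sqrt P\le P$.
\end{proof}

\section{Extension to Other Sequential Benchmarks}\label{sec:ext}

\subsection{Fully Adversarial Contexts}

One might hope to use fewer batches when $\cA$ tolerates arbitrary context sequences. With polynomially many arms, the product of the two logarithms is still necessary.

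\begin{proposition}\label{prop:adv}
In the setting of Theorem~\ref{thm:lb}, let $\alpha=0$ and $K\ge P^{12}$. There is a family with the following two properties. A sequential algorithm has regret at most $R$ against an adversary who adaptively chooses both the contexts, from the support of $D$, and the removals. Under i.i.d.\ contexts, worst-case regret $PR$ requires $\Omega(\log_PK\cdot\log_P(T/R))$ batches.
\end{proposition}

\begin{proof}
Use the family of Section~\ref{sec:lb}, with the first digit of every secret fixed to $1$ and counted as revealed. The algorithm of Lemma~\ref{lem:seq} can start in its second stage, whose analysis holds for every context sequence. Its regret is at most $\Delta dJ(a+h)\le R$.

In Lemma~\ref{lem:batchlb}, let $\tau_j$ now be the time of the first \emph{target} context of type $(i,j)$. Steps 1 and 2 are unchanged. Before time $\tau_j$, every risky arm of this type has $\kappa<a_j$, so the progress is at most $a_j$. Step 3 then finds $h$ batch endings in each window. Thus a learner with fewer than $Jh$ batches has regret greater than $PR$ on some environment. Finally, $J=\Omega(\log_P(T/R))$, and $h=\Omega(\log_PK)$ because $K-1\ge B$.
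\end{proof}

\subsection{No Removals}

In the other direction, low regret on the original contexts alone does not permit batching.

\begin{proposition}\label{prop:needed}
For all $2\le L\le T$ there is a family with a single context of $2LT$ arms on which a sequential learner has regret less than $L$, while every learner with fewer than $L$ batches has worst-case regret at least $T/2$.
\end{proposition}

\begin{proof}
The arms are the pairs $(m,v)\in[L]\times[2T]$. Let $s_1=1$, and let $s_2,\dots,s_L\in[2T]$ be secret. For $m<L$, playing $(m,s_m)$ reveals $s_{m+1}$. The arm $(L,s_L)$ has reward $1$, all other arms have reward $0$, and there is no other feedback. A sequential learner follows the pointers and has regret $L-1$.

Draw the secrets uniformly. Call a play lucky if it equals $(m,s_m)$ for some $m\ge2$ such that $s_m$ was not revealed in an earlier batch. In the experiment where lucky plays return reward $0$ and no message, each play is lucky with probability at most $1/(2T)$. The real experiment agrees with this one up to the first lucky play. So with probability at least $1/2$ there is no lucky play. In that case at most $s_1,\dots,s_k$ are known when batch $k$ starts. With fewer than $L$ batches the arm $(L,s_L)$ is then never played, and the regret is $T$.
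\end{proof}

\section{Conclusion}\label{sec:conclusion}

With i.i.d.\ contexts, a regret bound that survives the removal of arms also survives batching. A polylogarithmic number of context-blind batches preserves it up to a constant factor and an additive logarithm. For rates with $\alpha\le1/2$ and losses between polylogarithmic and a small power of $T/R$, we determined the worst-case number of batches up to a universal constant.

Two questions remain open. The first is whether the factor $168$ in Theorem~\ref{thm:main} can be lowered to $1+o(1)$ with polylogarithmically many batches. The second concerns small $K$ and algorithms that tolerate fully adversarial contexts, where Proposition~\ref{prop:adv} does not match Theorem~\ref{thm:tradeoff}.

\end{document}
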